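# OPTIMALITY AND UNIQUENESS OF SUMS OF SQUARES CHARACTERIZATIONS OF CONVEX SET CONTAINMENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exact conic characterizations of the containment of a convex set $K\subset\mathbb R^n$ with nonempty interior in a reverse convex set $\{f>0\}$. Here $f$ ranges over the SOS-convex polynomials of degree at most $2r$ and enters the conditions affinely. We prove that every characterization by finitely many hyperbolicity cones, of any dimensions and with any auxiliary variables, uses a cone of degree at least $\binom{n+r}{n}$. The sums of squares characterization of Jeyakumar, Lee and Lee attains this bound when $K$ is described by SOS-convex polynomials of degree at most $2r$. We also show that, among the cones lying between the sums of $2r$-th powers of affine functions and the nonnegative polynomials, the sums of squares cone is the only one whose dual is a hyperbolicity cone of this least degree. Sharp bounds for robust set containment follow.

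**Key words:** *set containment, SOS-convex polynomials, sums of squares, hyperbolicity cones, semidefinite extension degree.*

**Mathematics Subject Classification:** *14P10, 90C22, 90C25.*

## 1 Introduction

Set containment characterizations replace an inclusion between sets by finitely many conditions on the defining data [16]. Jeyakumar, Lee and Lee [13, Theorem 2.3] gave such a characterization for SOS-convex polynomials $f,g_1,\dots,g_m$ of degree at most $d=2r$. A nonempty set $K=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\}$ lies in $\{f>0\}$ if and only if
$$f+\sum_{i=1}^m\lambda_ig_i-\delta\in\Sigma^2_d\quad\text{for some }\lambda\in\mathbb R^m_+,\ \delta>0,\tag{1.1}$$
where $\Sigma^2_d$ is the cone of sums of squares of degree at most $d$. Condition (1.1) is affine in $f$, so it can be imposed when $f$ is an unknown, such as a classifier. It requires a linear matrix inequality of order
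$$s:=\binom{n+r}{n}.$$
Second-order cone conditions suffice for certain subclasses of SOS-convex polynomials [6, 24]. We ask whether simpler cones can serve for the whole class.

The closest earlier results build on work of Fawzi [8]. Averkov [3, Corollary 3] showed that a closed convex cone which contains *all* of $\Sigma^2_d$, and whose members are nonnegative on an open set, needs a matrix inequality of order at least $s$. Saunderson [21] extended this to the degree of hyperbolicity cones. Both proofs use polynomials with many prescribed zeros. A containment characterization, however, need only accept *convex* polynomials, and the zeros of a nonnegative convex polynomial form an affine subspace. On such polynomials these criteria give at most $n+1$, whatever the degree.

We use the order of vanishing in place of the number of zeros. The argument covers all hyperbolicity cones, a class which, according to [17], is more expressive than semidefinite programming. Our contributions are as follows.

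(i) In Section 2, we consider closed convex cones of nonnegative polynomials of degree at most $d$ that contain the $d$-th powers of affine functions. If the dual of such a cone is a hyperbolicity cone, then its degree is at least $s$. Equality holds only for $\Sigma^2_d$.

(ii) In Section 3, we show that auxiliary variables and products of cones cannot lower this bound. Thus the order $s$ in (1.1) is optimal among exact characterizations affine in $f$, for every such $K$ with nonempty interior.

(iii) In Section 4, we determine the least degree for robust counterparts with nonempty interior, in terms of the degree needed for containment in half-spaces.

The bounds concern one system that serves all $f$. An individual instance may be simpler: every closed convex semialgebraic set in the plane is second-order cone representable [23].

We borrow three ideas. The passage from lifts to factorizations is due to Gouveia, Parrilo and Thomas [11]. Taking lowest-order terms at a generic point comes from Scheiderer [22]; see also [9]. Degeneration to a fixed point of a triangular group is familiar from generic initial ideals [7, §15.9].

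## 2 Hyperbolic Characterizations of Nonnegativity

In this section, we prove the lower bound and the uniqueness theorem for a single cone. We first fix notation.

Throughout, $n,r\ge1$, $d=2r$ and $s=\binom{n+r}{n}$. The space of polynomials on $\mathbb R^n$ of degree at most $d$ is $\mathbb R[x]_d$. It contains the cones
$$Q_d\subset\Sigma_d^2\subset P_d,$$
where $P_d$ consists of the nonnegative polynomials and $Q_d$ is the closed convex cone generated by the powers $\ell^d$ of affine functions. These powers span $\mathbb R[x]_d$. A star denotes a dual space or a dual cone, and $D_v$ is the derivative in direction $v$. For $y\in\mathbb R[x]_d^*$, the moment matrix is $M(y)=(y(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le r}$. It has order $s$, and $(\Sigma_d^2)^*=\{y:M(y)\succeq0\}$.

**Definition 2.1** (Hyperbolicity cone)**.** A form $p$ of degree $k\ge0$ on a finite-dimensional real space is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and $t\mapsto p(te-y)$ has only real roots for every $y$. The set $\Lambda(p)$ of those $y$ for which all roots are nonnegative is a *hyperbolicity cone of degree $k$*. We write $N(p)=\Lambda(p)^*$. The direction $e$ will be clear from the context.

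Half-lines, second-order cones and the cone of positive semidefinite $k\times k$ matrices have degrees $1$, $2$ and $k$, respectively. We use the following standard facts [10, 18].

- The cone $\Lambda=\Lambda(p)$ is closed and convex. Its interior is the component of $\{p\neq0\}$ containing $e$, and consists of the points with all roots positive.
- Any interior point may replace $e$ without changing $\Lambda$.
- The form $p$ is invariant under translation by $\Lambda\cap(-\Lambda)$.
- If $k\ge1$, then $D_ep$ is hyperbolic and its cone contains $\Lambda$.

By the third fact, whether a cone $N$ equals $N(p)$ for some $p$ of degree $k$ does not depend on the ambient space containing $N$.

The next lemma is essentially known; compare [2, 15, 18]. We include a proof in the form that we need.

**Lemma 2.2.** (a) *Let $p_j\to p\ne0$, where the $p_j$ are hyperbolic of degree $k$ and their cones contain a common open ball. Then $p$ is hyperbolic, limits of points of $\Lambda(p_j)$ lie in $\Lambda(p)$, and limits of points of $N(p_j)$ lie in $N(p)$.*

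*In the remaining parts, let $p$ be hyperbolic of degree $k$, with $\Lambda=\Lambda(p)$ and $N=N(p)$.*

(b) *Let $v\in\Lambda$ and let $\rho$ be maximal with $D_v^\rho p\ne0$. Then $p,D_vp,\dots,D_v^\rho p$ are hyperbolic with increasing cones, and $N(D_v^\rho p)=N\cap v^\perp$.*

(c) *Every nonempty face of $N$ equals $N(q)$ for some $q$ of degree at most $k$.*

(d) *If a subspace $L$ is spanned by $L\cap\Lambda$, then $L\cap\Lambda$ is a hyperbolicity cone in $L$ of degree at most $k$.*

*Proof.* (a) Choose $e$ in the ball with $p(e)\ne0$. Continuity of roots gives the first two assertions. It also shows that each interior point of $\Lambda(p)$ eventually lies in $\Lambda(p_j)$, which gives the third.

(b) Applying (a) to $D_{v+\epsilon e}p$ and iterating gives the first assertion. The form $p_0=D_v^\rho p$ is invariant along $v$, so $\Lambda+\mathbb Rv\subset\Lambda(p_0)$.

Conversely, let $y\in\operatorname{int}\Lambda(p_0)$. As $t\to\infty$, $t^{-\rho}p(\cdot+tv)$ tends to $p_0/\rho!$ uniformly on the segment $[e,y]$. So $p$ has no zero on $[e,y]+tv$ for large $t$. Since $e+tv\in\operatorname{int}\Lambda$, we get $y+tv\in\Lambda$. Hence $\Lambda(p_0)$ is the closure of $\Lambda+\mathbb Rv$. Now take duals.

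(c) A proper face lies in a proper exposed face $N\cap v^\perp$. Use (b) and induction on dimension.

(d) We may assume $L\not\subset\Lambda$. Choose a nonzero functional $\varphi$ on $L$ that is nonnegative on $L\cap\Lambda$, and put $T_ty=y+t\varphi(y)e$ for $t>0$. This map sends the relative interior of $L\cap\Lambda$ into $\operatorname{int}\Lambda$. Thus $p\circ T_t$ is hyperbolic with cone $T_t^{-1}\Lambda\supset L\cap\Lambda$.

Normalize these forms and let $t\to0$ along a subsequence. By (a), the limit cone contains $L\cap\Lambda$, and its dual contains $\beta|_L=\lim\beta\circ T_t$ for all $\beta\in N$. It therefore equals $L\cap\Lambda$. □

Homogenization identifies $\mathbb R[x]_d$ with the space $V$ of forms of degree $d$ in $z_0,\dots,z_n$. We use the coordinates $y_\mu=y(z^\mu)$ on $V^*$. An invertible linear substitution $g$ acts by $(gp)(y)=p(y\circ g)$, and $N(gp)=gN(p)$. The *$i$-weight* of a monomial $\prod y_\mu^{\rho_\mu}$ is $\sum\rho_\mu\mu_i$.

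Let $H$ be the group of substitutions
$$z_n\mapsto\tau z_n+\sum_{i<n}c_iz_i\qquad(\tau>0,\ c_i\in\mathbb R)$$
that fix the other variables. The dilation $z_n\mapsto\tau z_n$ multiplies a monomial of $n$-weight $w$ by $\tau^w$. The substitution $z_n\mapsto z_n+cz_i$ acts as $\exp(cX_i)$, where $X_0,\dots,X_{n-1}$ are commuting derivations that lower the $n$-weight by one.

We call $p$ *$H$-fixed* if all its monomials have the same $n$-weight and $X_ip=0$ for all $i<n$. Each $g\in H$ then multiplies $p$ by a positive scalar.

**Lemma 2.3.** *Let $\mathcal X$ be an $H$-invariant set of nonzero forms of degree $k$ on $V^*$, closed under nonzero scalar multiples and nonzero limits. Let $p\in\mathcal X$. Then, for each $i<n$, the last nonzero term of $p,X_ip,X_i^2p,\dots$ lies in $\mathcal X$. Moreover, $\mathcal X$ contains an $H$-fixed form whose $n$-weight is at most the lowest $n$-weight occurring in $p$.*

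*Proof.* The last nonzero term is a limit of multiples of $\exp(cX_i)p$ as $c\to\infty$. Similarly, dilation with $\tau\to0$ shows that the component of $p$ of lowest $n$-weight lies in $\mathcal X$. Start with this component and apply the first assertion for $i=0,\dots,n-1$ in turn. The result is $H$-fixed because the $X_i$ commute. □

The following lemma is the main step in the lower bound.

**Lemma 2.4** (Lowering an even power)**.** *Let $b\ge2$ be even. Let $N\subset\mathbb R[t]_b$ be a closed convex cone of nonnegative univariate polynomials whose dual is a hyperbolicity cone. Suppose that $t^b\in N$ and that $N$ is invariant under $t\mapsto\tau t+c$ for all $\tau>0$ and $c\in\mathbb R$. Then $t^{b-2}\in N$.*

*Proof.* We have $1=\lim_{c\to\infty}c^{-b}(t+c)^b\in N$, so we may assume $b\ge4$. Suppose that $t^{b-2}\notin N$. By dilation, the leading term of any member of $N$ lies in $N$. Therefore
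$$F:=N\cap\mathbb R[t]_{b-1}\subset\mathbb R[t]_{b-4}.$$

By Lemma 2.2(a), Lemma 2.3 applies to the set of forms of a given degree that define $N^*$. So $N=N(p)$ for an $H$-fixed form $p$. Write $y_j=y(t^j)$, and let $e_j$ be the functional giving the coefficient of $t^j$. Then $e_b\in\Lambda(p)$. The degree $\rho$ of $p$ in $y_b$ is positive, by Lemma 2.2(b) and $F\ne N$.

Put $p_0=D_{e_b}^\rho p$ and $p_1=D_{e_b}^{\rho-1}p$. Since $N(p_0)=F$, the form $p_0$ depends only on $y_0,\dots,y_{b-4}$. With $\eta=(y_0,\dots,y_{b-2})$ and $w=y_{b-1}$, write
$$\psi(y):=p_1(y)/p_0(y)=y_b-R(\eta,w).$$
We have $\operatorname{int}\Lambda(p_0)=\Omega\times\mathbb R^2$, where the open convex cone $\Omega$ is invariant under translations in $y_{b-3}$ and $y_{b-2}$. The function $R$ is a polynomial in $w$ whose coefficients are smooth on $\Omega$.

The interior of $\Lambda(p_1)$ is a component of $(\Omega\times\mathbb R^2)\setminus\{\psi=0\}$ and is stable under adding $e_b$. It is thus the strict epigraph of $R$. Consequently, $R$ is convex on $\Omega\times\mathbb R$.

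For $g:t\mapsto\tau t+c$ we have $e_b\circ g=\tau^be_b$. Since $p$ is $H$-fixed, it follows that
$$\psi(y\circ g)=\tau^b\psi(y).\tag{2.1}$$

We claim that $R$ does not depend on $w$. Otherwise, let $a(\eta)w^m$, with $m\ge1$, be its leading term. This term is convex, being the limit of $\lambda^{-m}R(\eta,\lambda w)$ as $\lambda\to\infty$. The dilations $\eta_\tau=(\tau^jy_j)_j$ preserve $\Omega$, and (2.1) gives
$$a(\eta_\tau)=\tau^{b-m(b-1)}a(\eta).\tag{2.2}$$

If $m=1$, the Hessian of $a(\eta)w$ is positive semidefinite with zero $ww$ entry. So $a$ is constant, and (2.2) forces $a=0$, a contradiction.

If $m\ge2$, then $a\ge0$. Put $\gamma=a^{-1/(m-1)}$, with values in $(0,\infty]$. The set
$$\{(\eta,w):w>0,\ a(\eta)w^m\le w\}=\{(\eta,w):0<w\le\gamma(\eta)\}$$
is convex, so $\gamma$ is concave. It is finite somewhere on the open set $\Omega$, and hence everywhere. A positive concave function is constant along lines in its domain. Thus $\gamma$ depends only on $y_0,\dots,y_{b-4}$ and is bounded above by an affine function of them. This gives $\gamma(\eta_\tau)=O(\tau^{b-4})$ as $\tau\to\infty$. But (2.2) gives
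$$\gamma(\eta_\tau)=\tau^{\,b-m/(m-1)}\gamma(\eta)\ge\tau^{b-2}\gamma(\eta)\qquad(\tau\ge1).$$
This contradiction proves the claim.

Hence $\psi(y+e_{b-1})=\psi(y)$ identically. For $g:t\mapsto t+1$ we have $e_{b-1}\circ g=e_{b-1}+be_b$. Now (2.1) yields
$$\psi(y)=\psi(y+e_{b-1})=\psi(y\circ g+e_{b-1}+be_b)=\psi(y)+b,$$
which is impossible. □

Let $\mathcal X_k$ be the set of hyperbolic forms $p$ of degree $k$ on $V^*$ satisfying
$$Q_d\subset N(p)\subset P_d.$$
Each cone $\Lambda(p)$ contains $P_d^*$, which has nonempty interior. In particular, $p$ determines its cone. The set $\mathcal X_k$ is invariant under all invertible linear substitutions and, by Lemma 2.2(a), is closed under nonzero limits.

**Theorem 2.5** (Least degree)**.** *If $\mathcal X_k\neq\emptyset$, then $k\ge s$. More precisely, every $H$-fixed $p\in\mathcal X_k$ contains a monomial divisible by $\prod_{|\alpha|=r}y_{2\alpha}$.*

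*Proof.* There are $s$ exponents $\alpha\in\mathbb Z_+^{n+1}$ with $|\alpha|=r$. By Lemma 2.3, it suffices to prove the second assertion. Let $N=N(p)$, which is $H$-invariant.

We first show that $N$ contains every even monomial $z^{2\alpha}$. It contains $z_n^d$. Suppose it contains an even monomial $Uz_n^b$, where $b\ge2$ and $U$ does not involve $z_n$. For $i<n$, let $L$ be the space of products of $U$ with binary forms of degree $b$ in $z_i,z_n$.

If $0\le f_1\le f$, then the Newton polytope of $f_1$ lies in that of $f$ [19]. Hence $N\cap L$ is a face of $N$, and Lemma 2.2(c) applies to it. Identify $Uz_i^b\varphi(z_n/z_i)\in L$ with $\varphi\in\mathbb R[t]_b$. Then $N\cap L$ satisfies the hypotheses of Lemma 2.4, so $Uz_i^2z_n^{b-2}\in N$. Repeating this step gives all even monomials.

Order the monomials of degree $d$ lexicographically, with $z_n>\dots>z_0$. Let $N_{\le\mu}$ and $N_{<\mu}$ consist of the members of $N$ supported on monomials at most $z^\mu$ and less than $z^\mu$, respectively. The coefficient of $z^\mu$ is nonnegative on $N_{\le\mu}$, since the leading coefficient of a nonzero nonnegative form is positive.

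Run through the $\mu$ in decreasing order, starting with $p$. At each step replace the current form by its leading coefficient in $y_\mu$, and let $\rho_\mu$ be the degree removed. By Lemma 2.2(b), this step changes the dual cone from $N_{\le\mu}$ to $N_{<\mu}$. For even $\mu$ these cones differ, so $\rho_\mu\ge1$. The monomial $\prod y_\mu^{\rho_\mu}$ occurs in $p$ and has the required property. □

**Theorem 2.6** (Uniqueness of the sums of squares cone)**.** *If $p\in\mathcal X_s$, then $p$ is a scalar multiple of $\det M$, and $N(p)=\Sigma_d^2$.*

*Proof. Step 1: every member of $\mathcal X_s$ is $H$-fixed.* By Theorem 2.5, an $H$-fixed member has $n$-weight
$$w_0=\sum_{|\alpha|=r}2\alpha_n=\frac{sd}{n+1}.$$
By Lemma 2.3, every monomial of every $p\in\mathcal X_s$ has $n$-weight at least $w_0$. Permuting the variables gives the same bound for every $i$-weight. These $n+1$ weights sum to $sd$, so they all equal $w_0$. If $X_ip\ne0$, Lemma 2.3 would give a member of smaller $n$-weight. Thus $p$ is $H$-fixed.

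In the proof of Theorem 2.5 we must now have $\rho_\mu=1$ for even $\mu$ and $\rho_\mu=0$ otherwise. This has two consequences.

First, $N(p)\cap\mathbb R[x_1]_d$ is dual to a hyperbolicity cone of degree $r+1$, because the monomials in $z_0,z_1$ are processed last.

Second, $p$ has degree one in the direction of evaluation at $(0,\dots,0,1)$. The same holds for every $gp$. Writing $\nu(\xi)$ for evaluation at $\xi\in\mathbb R^n$, we obtain $D_{\nu(\xi)}^2p=0$ for all $\xi$.

*Step 2: polarization.* Normalize $p$ to be positive on $\operatorname{int}\Lambda(p)$, and put
$$\Pi(\xi_1,\dots,\xi_s)=D_{\nu(\xi_1)}\cdots D_{\nu(\xi_s)}p.$$
By Step 1, for any finite family of points,
$$p\Big(\sum_jt_j\nu(\xi_j)\Big)=\sum_{|J|=s}\Pi(\xi_J)\prod_{j\in J}t_j.\tag{2.3}$$
The polynomial $\Pi$ is symmetric, has degree at most $d$ in each point, and vanishes when two points coincide. It is nonnegative by (2.3), since $\nu(\xi)\in\Lambda(p)$.

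Call $q\in\mathbb R[x]_r$ *split* if $q(x_1,0,\dots,0)$ has degree $r$ and $r$ distinct real roots. This is an open condition. Let $Z(q)$ be the real zero set of a split polynomial $q$. Then
$$f|_{Z(q)}=0\ \Rightarrow\ q\mid f,\qquad\quad f|_{Z(q)}=0,\ f\ge0\ \Rightarrow\ q^2\mid f.\tag{2.4}$$
Indeed, divide $f$ by $q$ or $q^2$ with respect to $x_1$. For $(x_2,\dots,x_n)$ near zero, the remainder has $r$ roots or $r$ double roots, respectively. So it is zero.

*Step 3: $\Pi$ vanishes on $Z(q)^s$ for all $q$ in a nonempty open set $\mathcal U$ of split polynomials.* For $n=1$ this holds because $Z(q)$ has only $s-1$ points, and Step 4 then completes that case. We may therefore assume that $n\ge2$ and that the theorem holds in one variable.

By the first consequence in Step 1, $N(p)$ contains $u^2$, where $u=\prod_{j=1}^r(x_1-j)$. The cone generated by $\nu(Z(u))$ lies in $\Lambda(p)$ and annihilates $u^2$, so it lies in the boundary of $\Lambda(p)$. Thus $p$ vanishes on this cone, and hence on its span. By (2.4),
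$$p=0\quad\text{on }(u\,\mathbb R[x]_r)^\perp.\tag{2.5}$$

Let $\mathcal U$ consist of the split polynomials that are irreducible over $\mathbb C$ and are not multiples of $u$. It is open, and it is nonempty since $n\ge2$. For $q\in\mathcal U$, (2.4) shows that $Z(q)$ is Zariski irreducible, and so is $Z(q)^s$. It also shows that the evaluations on $\mathbb R[x]_r$ at points of $Z(q)$ span a space of dimension $s-1$.

For a Zariski dense set of tuples in $Z(q)^s$, therefore, all $u(\xi_j)$ are nonzero and any $s-1$ of the evaluations are independent. Such a tuple satisfies a relation
$$\sum_{j=1}^sc_jh(\xi_j)=0\quad(h\in\mathbb R[x]_r),\qquad c_1\cdots c_s\ne0.$$
The functional $y=\sum_jc_j\nu(\xi_j)/u(\xi_j)$ annihilates $u\,\mathbb R[x]_r$. By (2.3) and (2.5),
$$0=p(y)=\Pi(\xi_1,\dots,\xi_s)\prod_j\frac{c_j}{u(\xi_j)}.$$
Hence $\Pi$ vanishes on $Z(q)^s$.

*Step 4: identification of $p$.* In both cases we may take $\mathcal U$ invariant under nonzero scalars. Let $\Delta(\xi_1,\dots,\xi_s)=\det(\xi_j^\alpha)_{j,\,|\alpha|\le r}$. Choose $q\in\mathcal U$ and points $\xi_2,\dots,\xi_s\in Z(q)$ with independent evaluations on $\mathbb R[x]_r$. Then $\Delta(\cdot,\xi_2,\dots,\xi_s)$ is a nonzero multiple of $q$, and it stays in $\mathcal U$ when the points are perturbed.

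For all these perturbations, Step 3 and (2.4) show that $\Pi(\cdot,\xi_2,\dots,\xi_s)$ is a scalar multiple of $\Delta(\cdot,\xi_2,\dots,\xi_s)^2$. The rational function $\Pi/\Delta^2$ is thus independent of $\xi_1$. By symmetry it is constant.

The evaluations span $V^*$, so (2.3) and the Cauchy–Binet formula show that $p$ is a multiple of $\det M$. Since $M$ is positive definite on $\operatorname{int}P_d^*$, we get $\Lambda(p)=\{M\succeq0\}$. □

**Example 2.7.** Uniqueness can fail in the next degree. If $f_0\in P_d\setminus\Sigma_d^2$, then $p(y)=y(f_0)\det M(y)$ belongs to $\mathcal X_{s+1}$, and $N(p)=\Sigma_d^2+\mathbb R_+f_0$.

## 3 Optimal Semialgebraic Set Containment Characterizations

In this section, we allow auxiliary variables and any finite number of cones.

A polynomial $f$ is *SOS-convex* if $f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$ is a sum of squares in $(x,x')$. Equivalently, $\langle h,\nabla^2f(x)h\rangle$ is a sum of squares in $(x,h)$ [1]. The powers $\ell^d$ are SOS-convex. A nonnegative SOS-convex polynomial is a sum of squares [12, 13].

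**Definition 3.1** (Containment test)**.** A *description of degree $k$* of a set $C\subset\mathbb R[x]_d$ is a representation
$$C=\{f:\ \exists w\ \text{ such that }A_i(f,w)\in\Lambda_i,\ i=1,\dots,m\},\tag{3.1}$$
where $w$ is a finite real vector, the $A_i$ are affine maps, and the $\Lambda_i$ are hyperbolicity cones of degree at most $k$. Such a set is a *containment test of degree $k$* for $K\subset\mathbb R^n$ if every SOS-convex $f\in\mathbb R[x]_d$ satisfies
$$\inf_Kf>0\ \Longrightarrow\ f\in C\ \Longrightarrow\ \inf_Kf\ge0.$$
The least degree of a test is denoted by $h_d(K)$, with value $\infty$ if there is none. We define $h_1(K)$ in the same way, using affine functions $f$.

The data in (3.1) may depend on $K$ in any manner. The definition covers containment in both $\{f>0\}$ and $\{f\ge0\}$. When $K$ is nonempty and given by finitely many convex polynomial inequalities, $\inf_Kf>0$ is equivalent to $K\subset\{f>0\}$ [4].

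**Theorem 3.2** (Lower bound with auxiliary variables)**.** *Let $C\subset\mathbb R[x]_d$ have a description of degree $k$. Suppose that its members are nonnegative on an open ball $X$, and that $\ell^d+\epsilon\in C$ for every affine $\ell$ and every $\epsilon>0$. Then $k\ge s$.*

*Proof.* Since $s\ge2$, we may assume that $k\ge1$ and include the constraint $1\in\mathbb R_+$ in (3.1). For $u\in\mathbb R^n$, put
$$\ell_u(x)=x_1+u_1+\sum_{j\ge2}u_jx_j.$$

*Step 1: factorization.* Let $S$ be the convex set of feasible pairs $(f,w)$. Replace $\Lambda_i$ by its intersection with $\operatorname{span}A_i(S)$, viewed in that span. Lemma 2.2(d) preserves the degree bound, and the system is now strictly feasible on $\operatorname{aff}S$. Conic duality gives, for each $x\in X$, multipliers $\beta_i(x)\in\Lambda_i^*$ such that
$$f(x)=\sum_i\langle A_i(f,w),\beta_i(x)\rangle\qquad((f,w)\in S).\tag{3.2}$$
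The constant term is absorbed by the constraint $1\in\mathbb R_+$. By semialgebraic choice we take the $\beta_i$ semialgebraic.

Let $G_i$ be the smallest face of $\Lambda_i^*$ containing $\beta_i(X)$, and let $\Gamma_i$ be its dual in $(\operatorname{span}G_i)^*$. By Lemma 2.2(c), $\Gamma_i$ is a hyperbolicity cone of degree at most $k$. Choose finitely many points $\xi_j\in X$ so that the $\beta_i(\xi_j)$ span $\operatorname{span}\beta_i(X)$ for every $i$. Then $\sum_j\beta_i(\xi_j)$ lies in the relative interior of $G_i$.

Apply (3.2) to $f=\ell_u^d+\epsilon$ and sum over the $\xi_j$. This shows that the restrictions of the $A_i(f,w)$ to $\operatorname{span}G_i$ stay bounded as $\epsilon\to0$. Passing to a limit gives $a_i(u)\in\Gamma_i$ with
$$\ell_u(x)^d=\sum_i\langle a_i(u),\beta_i(x)\rangle\qquad(u\in\mathbb R^n,\ x\in X).\tag{3.3}$$
We may again choose the $a_i$ semialgebraic.

*Step 2: selection of one cone.* Semialgebraic maps are analytic on dense open sets [5]. Both projections of the manifold $\{(u,x)\in\mathbb R^n\times X:\ell_u(x)=0\}$ are submersions. It therefore has a point near which all $a_i$ and $\beta_i$ are analytic. Affine changes of $x$ and $u$ that preserve the formula for $\ell_u(x)$ move this point to $(0,0)$.

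Each summand in (3.3) lies between $0$ and $\ell_u(x)^d$. Using $\ell_u(x)$ as a local coordinate in place of $u_1$, we see that the summand equals $\theta_i(u,x)\ell_u(x)^d$ with $\theta_i$ analytic. Since $\sum\theta_i=1$, some $\theta_i(0,0)$ is positive. Dropping this index, we have
$$\langle a(u),\beta(x)\rangle=\theta(u,x)\ell_u(x)^d,\qquad\theta(0,0)>0,\tag{3.4}$$
for $u,x$ in a small ball about zero. Let $E$ be the span of these $a(u)$. By Lemma 2.2(d), $\Gamma\cap E$ is a hyperbolicity cone of degree at most $k$.

*Step 3: rescaling.* Give $u_1$ weight two and the other variables weight one. Put $\delta_\epsilon u=(\epsilon^2u_1,\epsilon u_2,\dots,\epsilon u_n)$, so that $\ell_{\delta_\epsilon u}(\delta_\epsilon x)=\epsilon^2\ell_u(x)$.

Composition with $a$ identifies $E^*$ with a space of analytic germs. Choose a basis $\varphi_1,\dots,\varphi_l$ adapted to the filtration by weighted order. The lowest weighted homogeneous parts $\phi_j$ of $\varphi_j\circ a$ are then linearly independent polynomials, of weights $m_j$, say. Define the isomorphism $T_\epsilon=(\epsilon^{-m_j}\varphi_j)_j:E\to\mathbb R^l$. As $\epsilon\to0$,
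$$T_\epsilon a(\delta_\epsilon u)\longrightarrow\phi(u):=(\phi_1(u),\dots,\phi_l(u))\qquad(u\in\mathbb R^n).$$

Some $l$ of the vectors $\phi(u)$ form a basis of $\mathbb R^l$. Hence the cones $T_\epsilon(\Gamma\cap E)$ contain a common ball for small $\epsilon$. Normalize their defining forms and pass to a convergent subsequence. Lemma 2.2(a) gives a hyperbolicity cone $\Gamma_0$ of degree at most $k$ that contains every $\phi(u)$. Composition with $\phi$ identifies $\Gamma_0^*$ with a cone $\widetilde N$ of nonnegative polynomials in $u$.

Fix $x\in\mathbb R^n$. The functional $\epsilon^{-2d}\beta(\delta_\epsilon x)\circ T_\epsilon^{-1}$ is nonnegative on $T_\epsilon(\Gamma\cap E)$. By (3.4), its value at $T_\epsilon a(\delta_\epsilon u)$ tends to $\theta(0,0)\ell_u(x)^d$ for every $u$. Evaluating at the $l$ points chosen above shows that these functionals converge. By Lemma 2.2(a), the polynomial $u\mapsto\ell_u(x)^d$ belongs to $\widetilde N$.

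As $x$ varies, positive multiples of these polynomials are dense among the $d$-th powers of affine functions of $u$. Hence $N=\widetilde N\cap\mathbb R[u]_d$ satisfies $Q_d\subset N\subset P_d$. It is a face of $\widetilde N$, because the top-degree parts of nonnegative polynomials cannot cancel. Lemma 2.2(c) and Theorem 2.5 give $k\ge s$. □

A test is only required to answer correctly on SOS-convex inputs. The next lemma shows that this freedom does not help.

**Lemma 3.3.** *Every member of a containment test $C\subset\mathbb R[x]_d$ for $K$ is nonnegative on $K$.*

*Proof.* Suppose that $f\in C$ and $f(\xi)<0$ for some $\xi\in K$. The cone of SOS-convex polynomials contains $Q_d$, so it has an interior point $g$ in $\mathbb R[x]_d$. Subtracting an affine function, we may assume $g(\xi)=0$ and $\nabla g(\xi)=0$. Then $g\ge0$, and $g+\epsilon\in C$ for all $\epsilon>0$.

Fix $t\in(0,1)$ so small that $(1-t)g+tf$ is SOS-convex. For small $\epsilon$, the polynomial $(1-t)(g+\epsilon)+tf$ is an SOS-convex member of $C$ that is negative at $\xi$. This is a contradiction. □

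**Theorem 3.4** (Containment of a convex set in a reverse convex set)**.** *If $K\subset\mathbb R^n$ has nonempty interior, then $h_d(K)\ge s$. If, in addition, $K=\{x:g_i(x)\le0,\ i=1,\dots,m\}$ with SOS-convex $g_i\in\mathbb R[x]_d$, then the following are equivalent:*

(i) *$K$ has a containment test of degree $k$;*

(ii) *$K$ has a containment test given by linear matrix inequalities of order at most $k$;*

(iii) *$k\ge s$.*

*Proof.* Every test contains the polynomials $\ell^d+\epsilon$. The first assertion, and with it [(i) ⇒ (iii)], follows from Lemma 3.3 and Theorem 3.2.

[(iii) ⇒ (ii)] By (1.1), the set $\{f:\exists\lambda\in\mathbb R_+^m,\ f+\sum\lambda_ig_i\in\Sigma_d^2\}$ is a test. It uses linear constraints and one Gram matrix of order $s$.

[(ii) ⇒ (i)] This holds because the determinant is hyperbolic. □

**Example 3.5.** Let $K$ be the unit ball in $\mathbb R^{10}$ and let $d=4$. The condition $f+\lambda(\|x\|^2-1)\in\Sigma_4^2$, $\lambda\ge0$, uses a matrix of order $66$. No finite system of matrix inequalities of order at most $65$, or of hyperbolicity cones of degree at most $65$, is a containment test for $K$.

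**Corollary 3.6** (Uniqueness of the optimal certificate)**.** *Let $N\subset\mathbb R[x]_d$ be a closed convex cone whose dual is a hyperbolicity cone of degree at most $s$. The following are equivalent:*

(i) *the characterization (1.1) holds with $N$ in place of $\Sigma_d^2$, for all SOS-convex $f,g_i\in\mathbb R[x]_d$ with $K\ne\emptyset$;*

(ii) *$N=\Sigma_d^2$.*

*Proof.* [(ii) ⇒ (i)] This is [13, Theorem 2.3].

[(i) ⇒ (ii)] Take $m=1$ and $g_1=0$. An SOS-convex polynomial then lies in the convex set $C=N+(0,\infty)$ exactly when it is positive on $\mathbb R^n$. The proof of Lemma 3.3 uses only convexity of $C$ and the two implications in Definition 3.1. It gives $C\subset P_d$, and so $N\subset P_d$.

For nonconstant affine $\ell$ and $\epsilon>0$, there is $\delta>0$ with $\ell^d+\epsilon-\delta\in N$. Necessarily $\delta\le\epsilon$. Letting $\epsilon\to0$ and using closedness gives $Q_d\subset N$. Now apply Theorems 2.5 and 2.6. □

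## 4 Optimal Robust Set Containment Characterizations

In this section, we consider the robust counterpart
$$\bar K=\{x\in\mathbb R^n:g_i(x,v_i)\le0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\},$$
where each $g_i(\cdot,v_i)$ is SOS-convex.

**Remark 4.1.** For such sets, $\bar K\subset\{f>0\}$ need not imply $\inf_{\bar K}f>0$. Let $\mathcal V$ be the unit disc and let $g(x,v)=v_1(x_1-x_2)+2v_2-x_1-x_2$. Then $\bar K=\{x:x_1x_2\ge1,\ x_1>0\}$ lies in $\{x_1>0\}$, but $\inf_{\bar K}x_1=0$. No certificate with $\delta>0$ exists, so [13, Theorem 3.1] needs an additional hypothesis. We do not use that theorem.

**Theorem 4.2** (Robust convex set containment)**.** *If $\bar K$ has nonempty interior, then*
$$h_d(\bar K)=\max\{h_1(\bar K),\,s\}.$$

*Proof.* Restricting a test to affine functions gives $h_d(\bar K)\ge h_1(\bar K)$. Theorem 3.4 gives $h_d(\bar K)\ge s$.

Conversely, let $C_1$ be a test of degree $k$ for affine functions. The set $C=C_1+\Sigma_d^2$ has a description of degree $\max\{k,s\}$, and its members are nonnegative on $\bar K$.

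Let $f\in\mathbb R[x]_d$ be SOS-convex with $\delta=\inf_{\bar K}f>0$. Separate its strict epigraph from the convex set $\bar K\times(-\infty,\delta]$. The separating hyperplane is not vertical, since $f$ is finite everywhere. We obtain an affine $\ell$ with $\ell\le f$ on $\mathbb R^n$ and $\ell\ge\delta$ on $\bar K$. Then $\ell\in C_1$ and $f-\ell\in\Sigma_d^2$, so $f\in C$. □

**Corollary 4.3** (Scenario, polytopic and ellipsoidal uncertainty)**.** *Suppose that $\bar K$ has nonempty interior and that all $g_i(\cdot,v_i)$ have degree at most $d$. Then $h_d(\bar K)=s$ in each of the following cases:*

(i) *each $\mathcal V_i$ is finite;*

(ii) *each $\mathcal V_i$ is a polytope and each $g_i(x,\cdot)$ is affine;*

(iii) *each $\mathcal V_i$ is a Euclidean unit ball, $g_i(x,v_i)=g_i^0(x)+\langle v_i,B_ix+c_i\rangle$, and some $x^0$ satisfies $g_i^0(x^0)+\|B_ix^0+c_i\|<0$ for all $i$.*

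*Proof.* In cases (i) and (ii), finitely many SOS-convex inequalities describe $\bar K$, and Theorem 3.4 applies.

In case (iii), let $f\in\mathbb R[x]_d$ be SOS-convex and nonnegative on $\bar K$. Lagrange duality and the minimax theorem [20] give $\lambda_i\ge0$ and $v_i\in\mathcal V_i$ with $f+\sum\lambda_ig_i(\cdot,v_i)\ge0$ on $\mathbb R^n$; compare [14]. Putting $w_i=\lambda_iv_i$, we obtain the test
$$\|w_i\|\le\lambda_i,\qquad f+\sum_i\big(\lambda_ig_i^0+\langle w_i,B_ix+c_i\rangle\big)\in\Sigma_d^2.$$
Its degree is $\max\{2,s\}=s$, which is least by Theorem 3.4. □

Finally, we apply the bound to dual problems without a duality gap.

**Corollary 4.4** (Zero duality gap)**.** *Let $\bar K$ have nonempty interior. Suppose that there are affine maps $A_0,\dots,A_l$ and hyperbolicity cones $\Lambda_1,\dots,\Lambda_l$ of degree at most $k$ such that*
$$\inf_{x\in\bar K}f(x)=\sup_w\{A_0(f,w):A_i(f,w)\in\Lambda_i,\ i=1,\dots,l\}$$
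*for every SOS-convex $f\in\mathbb R[x]_d$. Then $k\ge s$.*

*Proof.* Adding the constraint $A_0(f,w)\ge0$ gives a containment test of degree $\max\{k,1\}$. Since $s\ge2$, Theorem 3.4 gives $k\ge s$. □
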